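\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bP}{\mathbf P}
\newcommand{\gn}[1]{\|#1\|_{G}}

\title{\LARGE\bf Approximate Competitive Equilibrium in Radial Microgrids\\ With Nonconvex Dynamic Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study locational pricing in radial microgrids with linearized power flow, voltage limits at every node, and loads that may be nonlinear or discrete. For convex loads, competitive equilibrium and social welfare maximization are known to be equivalent. We quantify how much of this equivalence survives without convexity. Suppose that $\nu$ loads are nonconvex, have bounded size, and have memory $\tau$, and that the microgrid has a strictly feasible operating point whose margin has bounded unit cost. We prove that over $T$ time steps, locational prices support every welfare maximizer with a total regret per step of order at most
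\[
\Psi=\min\{(\tau\nu)^{1/3},\,(\tau^3\rho^2\nu)^{1/5},\,(\tau^2\rho^2T)^{1/4}\},
\]
where $\rho$ is the total line resistance divided by the largest resistance from the reference node to another node. Power balance and voltage limits hold exactly, and $\nu=0$ gives the convex theorem. We also prove a matching lower bound when $\tau\le\Psi\le\sqrt T$, $\nu\ge3$ and $T\ge512$. For fixed memory and long horizons, the worst regret per step is therefore of order $\nu^{1/3}$ on radial networks and $\nu^{1/5}$ on unbranched feeders. Finally, we apply the results to electric vehicles with discrete charging rates.
\end{abstract}

\section{Introduction}
Prosumers in a microgrid can be coordinated through prices. An aggregator posts a price for each node and time step, and each prosumer schedules its own load. At a competitive equilibrium, these schedules balance the power and respect the voltage limits. Li \cite{li} studied such a market for static loads. Salehi, Chen, Petersen, Ratnam and Shi \cite[Theorem 1]{source} proved that, for loads with linear dynamics, competitive equilibria and social welfare maximizers coincide under convexity and Slater's condition. They named nonlinear dynamics as a direction for future work. Later versions of the equivalence cover operating envelopes and reactive power \cite{doe,reactive} and inseparable grid objectives \cite{fak}, again for convex loads.

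Many loads are not convex. Thermostatically controlled loads (TCLs) switch on and off, electric vehicle (EV) chargers have discrete rates, and compressors have lockout times. An exact equilibrium may then fail to exist. The distance from equilibrium is measured by the total regret, or lost opportunity cost, and its least value is a duality gap \cite{gribik}.

The standard bounds on this gap come from the Shapley--Folkman lemma \cite{starr,aubin} and its refinements \cite{udell,bi,hubner}, combined with constraint tightening when the feasible sets are nonconvex \cite{vujanic,dubois}. In the worst case, they give up one agent for each active coupling constraint. A microgrid with $n$ prosumers can have order $nT$ active voltage constraints, so these bounds allow a regret per step of order $n$. Sampling the schedules independently from a convex relaxation gives order $\sqrt{n\log(nT)}$, by Hoeffding's inequality. A square-root bound is also known for heterogeneous weakly coupled Markov decision processes with a fixed number of constraints per step \cite{zhang}.

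In this paper, we use the load dynamics and the radial structure together to go below the square root, although the number of constraints grows with both $n$ and $T$. Our contributions are the following.
\begin{itemize}
\item We extend \cite[Theorem 1]{source} to nonconvex loads. Under a strict feasibility condition and a bound $\tau$ on the memory of the loads, welfare maximizers are approximate equilibria with regret $O(\Psi)$ per step. The constant depends only on the size of a load and on the unit cost of the feasibility margin.
\item We show that the order $\Psi$ is optimal, jointly in $\nu,\tau,\rho$ and $T$, when $\tau\le\Psi\le\sqrt T$, $\nu\ge3$ and $T\ge512$.
\item We conclude that topology changes the exponent. For fixed memory and long horizons, the worst case is $\nu^{1/3}$ over all radial networks and $\nu^{1/5}$ over networks with a bounded number of feeder ends.
\end{itemize}

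Section \ref{sec:model} sets up the model. Section \ref{sec:main} defines approximate equilibria and proves the upper and lower bounds. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusions} contains concluding remarks.

\section{Problem Formulation}\label{sec:model}
In this section, we take the microgrid of \cite{source} and remove linearity and convexity from its loads.

\subsection{Microgrids With Nonconvex Dynamic Loads}
The prosumers are indexed by $\cN=\{1,\dots,n\}$ and the time steps by $\cT=\{0,\dots,T-1\}$. Power is measured in energy per step. Prosumer $i$ has net supply $a_i(t)\in\mathbb R$ and a load
\[
\mathbf x_i(t+1)=\mathbf g_i(t,\mathbf x_i(t),\mathbf u_i(t)),\qquad t\in\cT,
\]
with a given initial state. A \emph{schedule} $\bU_i=(\mathbf u_i(t))_{t\in\cT}$ is an input sequence that meets all state and input constraints. The set of schedules is $\mathbb U_i$.

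Under $\bU_i$, the load consumes $h_{i,t}(\bU_i)$ and earns utility $f_{i,t}(\bU_i)$ at step $t$. Any terminal utility is included in $f_{i,T-1}$. We write $W_i=\sum_tf_{i,t}$ and $W(\bU)=\sum_iW_i(\bU_i)$. Throughout, $\mathbb U_i$ is nonempty and compact, possibly finite, and $f_{i,t}$ and $h_{i,t}$ are continuous on it. The injection $p_i(t)$ is subject to the local constraints
\begin{equation}\label{eq:local}
\bU_i\in\mathbb U_i,\qquad p_i(t)\le a_i(t)-h_{i,t}(\bU_i),\quad t\in\cT.
\end{equation}
We call prosumer $i$ \emph{convex} if $\mathbb U_i$ is convex, $W_i$ is concave, and every $h_{i,t}$ is convex. The number of nonconvex prosumers is $\nu$.

\subsection{Microgrid Power Flows}
The network is a tree on $\cN\cup\{0\}$, rooted at the reference node $0$. Line $e$ has resistance $r_e>0$, and $\mathcal P_i$ is the path from $0$ to $i$. Put $R_{ik}=\sum_{e\in\mathcal P_i\cap\mathcal P_k}2r_e$. With fixed reactive injections, the LinDistFlow model \cite{baran} gives the constraints
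\begin{equation}\label{eq:grid}
\sum_{k=1}^np_k(t)=0,\qquad
\underline v_i\le\tilde v_i(t):=\sum_{k=1}^nR_{ik}p_k(t)\le\overline v_i
\end{equation}
for all $i\in\cN$ and $t\in\cT$. A pair $(\bU,\bP)$ of schedules and injections is \emph{feasible} if it satisfies \eqref{eq:local} and \eqref{eq:grid}. Define
\[
\bar R=\max_iR_{ii},\qquad \rho=\frac1{\bar R}\sum_e2r_e.
\]
Then $0\le R_{ik}\le\bar R$. The \emph{branching ratio} $\rho$ lies between $1$ and the number of feeder ends (leaves), so it equals $1$ on an unbranched feeder.

\subsection{Motivating Example (EV Charging)}\label{sec:ev}
The EV in \cite[Example 1]{source} has state of charge $x\in[6,25.5]$ kWh and dynamics $x(t+1)=x(t)+0.45u(t)$, with $|u(t)|\le1.8$ kW. Suppose that its charger offers only the rates $u(t)\in\{-1.8,0,1.8\}$. The set of schedules is then finite, and the convex theory does not apply. However, the vehicle can still leave one schedule and join any other within $25$ steps, whatever the horizon. Our results rest on this property.

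\section{Main Results}\label{sec:main}
In this section, we define the market, bound its distance from equilibrium, and show that the bound is sharp.

\subsection{Decentralized Energy Market}
A \emph{price system} $\zeta$ consists of energy prices $\alpha(t)\in\mathbb R$ and voltage prices $\underline\xi_k(t),\overline\xi_k(t)\ge0$. Its locational prices are
\begin{equation}\label{eq:price}
\lambda_i(t)=\alpha(t)+\sum_{k=1}^n\big[\underline\xi_k(t)-\overline\xi_k(t)\big]R_{ki}.
\end{equation}
Let $V_i(\zeta)\in\mathbb R\cup\{+\infty\}$ be the supremum of the payoff $W_i(\bU_i)+\sum_t\lambda_i(t)p_i(t)$ subject to \eqref{eq:local}. At a feasible pair, the \emph{regrets} of prosumer $i$ and of the aggregator are the nonnegative quantities
\begin{align*}
\epsilon_i&=V_i(\zeta)-W_i(\bU_i)-\sum_t\lambda_i(t)p_i(t),\\
\epsilon_0&=\sum_{k,t}\Big[\underline\xi_k(t)\big(\tilde v_k(t)-\underline v_k\big)+\overline\xi_k(t)\big(\overline v_k-\tilde v_k(t)\big)\Big].
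\end{align*}

\begin{definition}
The triplet $(\zeta,\bU,\bP)$ is an \emph{$\epsilon$-competitive equilibrium} if $(\bU,\bP)$ is feasible and $\sum_{i=0}^n\epsilon_i\le\epsilon$.
\end{definition}

The tolerance bounds the sum of all regrets, and no physical constraint is relaxed. For $\epsilon=0$, every prosumer maximizes its payoff and only binding voltage limits are priced. This is the competitive equilibrium of \cite{source}.

\begin{definition}
A feasible pair \emph{maximizes the social welfare} if it maximizes $W$ among all feasible pairs. The maximum is denoted by $W^\star$.
\end{definition}

The feasible set is compact, so a maximizer exists whenever a feasible pair does.

\subsection{Competitive Equilibrium \& Social Welfare}
We first put Slater's condition in quantitative form. Let $W^\circ=\sum_i\max_{\mathbb U_i}W_i$.

\begin{assumption}\label{as:slater}
There are $\sigma>0$, $\pi\ge0$, and a feasible pair $(\hat\bU,\hat\bP)$ such that:
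(i) the unused energies $\hat s_i(t)=a_i(t)-h_{i,t}(\hat\bU_i)-\hat p_i(t)$ satisfy $\sum_i\hat s_i(t)\ge\sigma$ for all $t$;
(ii) every voltage inequality in \eqref{eq:grid} has slack at least $\sigma\bar R$;
(iii) $W^\circ-W(\hat\bU)\le\pi\sigma T$.
\end{assumption}

Thus $\pi$ bounds the welfare given up per step and per unit of margin. Every strictly feasible pair satisfies the assumption for some $\sigma$ and $\pi$.

Next we define memory. Fix a nonincreasing function $\omega:\{0,1,\dots\}\to[0,1]$ and an integer $\tau\ge1$ with $\sum_r\omega(r)\le\tau$. For any sequence $Z=(Z(t))_{t\in\cT}$, put
\[
\mu_Z(t)=\max\{\omega(t-s):1\le s\le t,\ Z(s)\ne Z(s-1)\},
\]
with $\max\emptyset=0$. A \emph{plan} for prosumer $i$ is a sequence $Z$ whose terms $Z(t)$ are schedules in $\mathbb U_i$. It names the schedule to be followed at each step.

\begin{assumption}\label{as:memory}
There are $b,F>0$ such that every nonconvex prosumer $i$ satisfies the following.
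(i) For each $t$, the functions $h_{i,t}$ and $f_{i,t}$ vary over $\mathbb U_i$ by at most $b$ and $F$, respectively.
(ii) For each plan $Z$ there is $\bU_i\in\mathbb U_i$ such that, for all $t$,
\begin{align*}
|h_{i,t}(\bU_i)-h_{i,t}(Z(t))|&\le b\,\mu_Z(t),\\
|f_{i,t}(\bU_i)-f_{i,t}(Z(t))|&\le F\mu_Z(t).
\end{align*}
\end{assumption}

We call $\tau$ the \emph{memory}. Every load satisfies the assumption with $\tau=T$: take $\omega=1$ on $\cT$, $\omega=0$ elsewhere, and $\bU_i=Z(0)$. Section \ref{sec:examples} gives controllable and contractive loads for which $\tau$ does not depend on $T$. For $N\ge0$, define
\begin{align*}
\psi(N)&=\min\{(\tau N)^{1/3},(\tau^3\rho^2N)^{1/5}\},\\
\Psi(N)&=\min\{\psi(N),(\tau^2\rho^2T)^{1/4}\}.
\end{align*}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ for which the following statements hold.
\begin{itemize}
\item[(i)] Under Assumptions \ref{as:slater} and \ref{as:memory}, there is a price system $\zeta^\ast$ such that, for every social welfare maximizer $(\bU^\star,\bP^\star)$, the triplet $(\zeta^\ast,\bU^\star,\bP^\star)$ is an $\epsilon$-competitive equilibrium with
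\begin{equation}\label{eq:main}
\epsilon=C\,(F+\pi b)\,T\,\Psi(\nu).
\end{equation}
\item[(ii)] For any $\epsilon\ge0$, every $\epsilon$-competitive equilibrium $(\zeta,\bU,\bP)$ satisfies $W(\bU)\ge W^\star-\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Define the dual function
\[
D(\zeta)=\sum_iV_i(\zeta)+\sum_{k,t}\big[\overline\xi_k(t)\overline v_k-\underline\xi_k(t)\underline v_k\big].
\]
At a feasible pair, \eqref{eq:grid} and \eqref{eq:price} give $\sum_i\lambda_ip_i=\sum_k(\underline\xi_k-\overline\xi_k)\tilde v_k$ at each step. Therefore
\begin{equation}\label{eq:identity}
\sum_{i=0}^n\epsilon_i=D(\zeta)-W(\bU).
\end{equation}

(i) Consider the \emph{relaxed problem} in which each prosumer chooses a lottery, that is, a finitely supported distribution on $\mathbb U_i$. Utility and consumption are replaced by their expectations. This is a convex problem over the compact convex hulls of the attainable utility and consumption vectors. Its optimal value $W^c\le W^\circ$ is attained. Its dual function is $D$, because a lottery cannot increase a maximal payoff.

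Perturb the right-hand sides in \eqref{eq:grid}. By Assumption \ref{as:slater}, the problem stays feasible for all small perturbations, since a small imbalance can be shared in proportion to $\hat s_i(t)$. The optimal value is thus a concave function of the perturbation that is finite near zero. A supergradient at zero gives a price system $\zeta^\ast$ with $D(\zeta^\ast)=W^c$.

Let $E=9C_1\Psi(\nu)$, with the absolute constant $C_1$ of Section \ref{sec:rounding}. By \eqref{eq:identity}, it suffices to find a feasible pair with
\begin{equation}\label{eq:goal}
W(\bU)\ge W^c-ET(F+2\pi b).
\end{equation}
Put $\theta=2Eb/\sigma$. If $\theta>1$, then $W(\hat\bU)\ge W^c-\pi\sigma T$ already implies \eqref{eq:goal}.

Suppose $\theta\le1$. Mix an optimal relaxed solution with $(\hat\bU,\hat\bP)$, using weights $1-\theta$ and $\theta$. Denote the expected consumption of the mixture by $\bar h_i(t)$ and its injections by $\bar p_i(t)$. Its welfare is at least $W^c-\theta\pi\sigma T$, its voltage slacks are at least $\theta\sigma\bar R$, and
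\begin{equation}\label{eq:mix}
\bar p_i(t)\le a_i(t)-\bar h_i(t)-\theta\hat s_i(t).
\end{equation}

Give each convex prosumer the mean $\bU_i$ of its lottery, and put $e_i(t)=0$. By Jensen's inequality, its utility does not fall and its consumption does not rise. Give the nonconvex prosumers the schedules $\bU_i$ of Proposition \ref{pr:round} below, and put $e_i(t)=\bar h_i(t)-h_{i,t}(\bU_i)$. By that proposition, the welfare falls by at most $EFT$, and for all $i$ and $t$,
\[
\Big|\sum_ke_k(t)\Big|\le Eb,\qquad\Big|\sum_kR_{ik}e_k(t)\Big|\le Eb\bar R.
\]
Now set
\[
p_i(t)=\bar p_i(t)+e_i(t)-\frac{\hat s_i(t)}{\sum_k\hat s_k(t)}\sum_ke_k(t).
\]
These injections sum to zero. The last term is at most $\theta\hat s_i(t)$ in absolute value, so \eqref{eq:mix} gives \eqref{eq:local}. Each voltage differs from that of the mixture by at most $2Eb\bar R=\theta\sigma\bar R$, so \eqref{eq:grid} holds. The pair is feasible and satisfies \eqref{eq:goal}. This proves (i) with $C=18C_1$.

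(ii) Applying \eqref{eq:identity} at a welfare maximizer gives $D(\zeta)\ge W^\star$. Applying it at $(\bU,\bP)$ gives $W(\bU)\ge D(\zeta)-\epsilon$.
\end{proof}

\begin{remark}
For $\nu=0$, Assumption \ref{as:memory} is void and \eqref{eq:main} gives $\epsilon=0$. Hence Theorem \ref{th:main} contains \cite[Theorem 1]{source}, with Slater's condition read as strict feasibility. The prices $\zeta^\ast$ are convex hull prices, and \eqref{eq:identity} is the usual identity for them \cite{gribik}. Using a Slater point to pay for rounding errors follows \cite{vujanic}. The new ingredient is the size of those errors.
\end{remark}

\begin{remark}
In the $(n+1)$-player game of \cite[Section III-C]{source}, the price player can gain at most $\epsilon_0$ by deviating from a feasible profile, and prosumer $i$ at most $\epsilon_i$. Thus an $\epsilon$-competitive equilibrium is an $\epsilon$-Nash equilibrium of that game.
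\end{remark}

\subsection{Rounding Lotteries on a Radial Network}\label{sec:rounding}
We now prove the rounding result used above. Consider $N$ \emph{items}, with item $j$ placed at node $k_j$. Several items may share a node. For $z\in\mathbb R^N$, define the seminorm
\[
\gn z=\max\Big\{\Big|\sum_jz_j\Big|,\ \max_{i\in\cN}\frac1{\bar R}\Big|\sum_jR_{ik_j}z_j\Big|\Big\}.
\]
It measures the imbalance and the voltage change caused by $z$, and $\gn z\le\|z\|_1$. The symbol $\circ$ denotes the entrywise product. An entry in $(-1,1)$ is called \emph{fractional}.

We use the partial coloring lemma of Lovett and Meka \cite[Theorem 4]{lm}, with its tolerance sent to zero by compactness. \emph{Let $y\in[-1,1]^N$, let $v_1,\dots,v_m\in\mathbb R^N$, and let $c_1,\dots,c_m\ge0$ satisfy $\sum_l\exp(-c_l^2/16)\le N/16$. Then some $y'\in[-1,1]^N$ has at most $N/2$ fractional entries and satisfies $|\langle y'-y,v_l\rangle|\le c_l\|v_l\|_2$ for all $l$.}

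The first proposition adapts this lemma to the network. Combining partial coloring with nested nets is a standard technique in discrepancy theory \cite{matousek}.

\begin{proposition}\label{pr:partial}
There is an absolute constant $C_0$ such that, for any $y,w^1,\dots,w^M\in[-1,1]^N$, some $y'\in[-1,1]^N$ has at most $N/2$ fractional entries and satisfies
\[
\gn{(y'-y)\circ w^l}\le C_0\sqrt M\min\{1,\rho M/N\},\quad l\le M.
\]
\end{proposition}

\begin{proof}
Scale the resistances so that $\bar R=1$. Number the items in depth-first order. The items downstream of a line $e$ then form an interval $I_e$. With $\phi_i=\sum_{e\in\mathcal P_i}2r_e\mathbf 1_{I_e}$, we have $\sum_jR_{ik_j}z_j=\langle z,\phi_i\rangle$.

A \emph{test} $(\phi,c)$ is the requirement that $|\langle z,\phi\rangle|\le c\|\phi\|_2$ for each of the $M$ vectors $z=(y'-y)\circ w^l$. Its \emph{cost} is $M\exp(-c^2/16)$. Since $\|w^l\circ\phi\|_2\le\|\phi\|_2$, the partial coloring lemma enforces any finite family of tests of total cost at most $N/16$. Put $c_s=5\sqrt s$ for $s\ge0$, so that $\exp(-c_s^2/16)\le4^{-s}$.

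Let $Q$ be the power of two with $128M\le Q<256M$. For $0\le s\le\log_2Q$, impose $(\mathbf 1_I,c_s)$ on every dyadic interval $I\subseteq\{1,\dots,N\}$ of length $Q2^{-s}$. The cost is at most
\[
\sum_{s\ge0}M\,\frac{2^sN}{Q}\,4^{-s}\le\frac N{64}.
\]
Each prefix of $\{1,\dots,N\}$ is a disjoint union of dyadic intervals of length $Q$, on which $z$ sums to zero, and at most one dyadic interval of each smaller length. So every prefix sum of $z$ is bounded in absolute value by $\sum_{s\ge1}c_s\sqrt{Q2^{-s}}=O(\sqrt M)$. Since $\sum_{e\in\mathcal P_i}2r_e\le1$, we get $\gn z=O(\sqrt M)$. This proves the claim if $N\le256\rho M$.

Suppose $N>256\rho M$. Add the test $(\mathbf 1,0)$, which costs at most $N/256$ and forces $\sum_jz_j=0$. Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on every dyadic interval of length $Q$ in $\{1,\dots,N\}$. The earlier tests give $\Pi z=z$. Removing all such intervals contained in $I_e$ leaves at most $2Q$ indices, so $\|\Pi\mathbf 1_{I_e}\|_2\le\sqrt{2Q}$. Hence
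\begin{equation}\label{eq:lip}
\|\Pi(\phi_i-\phi_{i'})\|_2\le\sqrt{2Q}\,d(i,i'),
\end{equation}
where $d$ is the tree metric with line lengths $2r_e$.

A closed walk of length $2\rho$ visits all nodes. Cut it into pieces of length at most $\delta_s=512\rho M/(2^sN)$, and choose a node from each piece that contains one. This gives a set $S_s$ within distance $\delta_s$ of every node, with
\[
|S_s|\le1+2\rho/\delta_s\le2^sN/(128M).
\]
Do this for $s=0,1,\dots$, stopping when $S_s$ contains all nodes. Impose $(\Pi\phi_i,0)$ for $i\in S_0$. For $s\ge1$ and $i\in S_s$, impose $(\Pi(\phi_i-\phi_{i'}),c_s)$, where $i'$ is a nearest node in $S_{s-1}$. These tests cost at most $N/64$, so the total cost is below $N/16$.

Starting from any node $i$, follow the nearest nodes back to $S_0$. Since $\Pi z=z$, inequality \eqref{eq:lip} yields
\[
|\langle z,\phi_i\rangle|\le\sum_{s\ge1}c_s\sqrt{2Q}\,\delta_{s-1}=O(\rho M^{3/2}/N),
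\]
as required.
\end{proof}

The next proposition lets the signs change in time. Frequent changes reduce the voltage error, but each change disturbs a load for about $\tau$ steps. We stagger the changes, so that both effects are small at every step.

\begin{proposition}\label{pr:signs}
There is an absolute constant $C_1$ with the following property. Let $y\in[-1,1]^N$, and let $w^l(t)\in[-1,1]^N$ for $l=1,2,3$ and $t\in\cT$. Then there are $\chi(t)\in\{-1,1\}^N$ such that, for all $l$ and $t$, both
\begin{equation}\label{eq:two}
\gn{(\chi(t)-y)\circ w^l(t)}\quad\text{and}\quad\sum_{j=1}^N\mu_{\chi_j}(t)
\end{equation}
are at most $C_1\Psi(N)$.
\end{proposition}

\begin{proof}
We first bound \eqref{eq:two} by $A\psi(N)$, for an absolute constant $A$, by induction on $N$. The case $N=0$ is trivial. Let $N\ge1$ and write $\psi=\psi(N)$. Then $\psi\ge1$ and $\psi(N/1024)\le\psi/4$.

Put $L=\lceil\tau N/\psi\rceil$. Since $\tau N/\psi\ge1$, we have $L\le2\tau N/\psi$. If $\psi^3=\tau N$, then $\sqrt L\le\sqrt2\,\psi$. If $\psi^5=\tau^3\rho^2N$, then $\rho L^{3/2}/N\le2^{3/2}\psi$. In both cases,
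\begin{equation}\label{eq:L}
\sqrt L\min\{1,\rho L/N\}\le3\psi.
\end{equation}

For each item $j$ and each $a\in\mathbb Z$, define
\[
s_{j,a}=\lfloor(aN+j-1)L/N\rfloor,\quad B_{j,a}=[s_{j,a},s_{j,a}+L).
\]
For fixed $j$, the blocks $B_{j,a}$ partition the time axis. Also $B_{j,a}\subseteq[aL,(a+2)L)$, so at any given time only two values of $a$ occur. Let $w^{l,a}_j(t)$ equal $w^l_j(t)$ for $t\in B_{j,a}$, and zero otherwise.

Fix $a$. At most $6L$ of the vectors $w^{l,a}(t)$ are nonzero. Starting from $y$, apply Proposition \ref{pr:partial} with $M=6L$ to the fractional entries, and repeat until at most $N/1024$ remain. This takes at most ten rounds, each on more than $N/1024$ items. By \eqref{eq:L}, the result $y^a$ satisfies
\[
\gn{(y^a-y)\circ w^{l,a}(t)}\le C'\psi
\]
for an absolute constant $C'$. Apply the induction hypothesis to the remaining fractional entries of $y^a$, with the data $w^{l,a}$, and keep the other entries constant in time. We obtain sign vectors $\chi^a(t)$ with
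\begin{align*}
\gn{(\chi^a(t)-y)\circ w^{l,a}(t)}&\le(C'+A/4)\psi,\\
\sum_j\mu_{\chi^a_j}(t)&\le A\psi/4.
\end{align*}

Set $\chi_j(t)=\chi^a_j(t)$ for $t\in B_{j,a}$. Then
\[
(\chi(t)-y)\circ w^l(t)=\sum_a(\chi^a(t)-y)\circ w^{l,a}(t),
\]
and at most two terms are nonzero. The first quantity in \eqref{eq:two} is therefore at most $(2C'+A/2)\psi$.

For the second, fix $t$ and let $a(j)$ be the index with $t\in B_{j,a(j)}$. Any change of $\chi_j$ in $(s_{j,a(j)},t]$ is a change of $\chi_j^{a(j)}$. Since $\omega$ is nonincreasing,
\[
\mu_{\chi_j}(t)\le\mu_{\chi_j^{a(j)}}(t)+\omega(t-s_{j,a(j)}).
\]
The first terms sum to at most $A\psi/2$. The integers $a(j)N+j-1$ are distinct, so any $r$ consecutive times contain the block starts $s_{j,a(j)}$ of at most $rN/L+1$ items. For $\vartheta\in(0,1)$, the set where $\omega>\vartheta$ is an initial interval. Its length $r(\vartheta)$ satisfies $\int_0^1r(\vartheta)\,d\vartheta\le\tau$. Hence
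\[
\sum_j\omega(t-s_{j,a(j)})\le\int_0^1\Big(\frac{r(\vartheta)N}L+1\Big)d\vartheta\le2\psi.
\]
The induction closes with $A=4\max\{C',1\}$.

It remains to obtain the bound $O((\tau^2\rho^2T)^{1/4})$. Put $N_0=(\rho/\tau)^{1/2}T^{5/4}$. Apply Proposition \ref{pr:partial} to the fractional entries, now with all $M=3T$ vectors, until at most $N_0$ remain. The numbers of items in these rounds exceed $N_0$ and at least halve each time, so their reciprocals sum to at most $2/N_0$. The total error is at most
\[
2C_0\rho(3T)^{3/2}/N_0=O\big((\tau^2\rho^2T)^{1/4}\big).
\]
Keep the signs so obtained constant in time, and apply the first part to the remaining items. They contribute at most $A(\tau^3\rho^2N_0)^{1/5}=A(\tau^2\rho^2T)^{1/4}$ to each quantity in \eqref{eq:two}. The better of the two constructions proves the claim.
\end{proof}

We pass from signs to lotteries by the halving argument of Lov\'asz, Spencer and Vesztergombi \cite{lsv}. Here the disturbance left by earlier rounds has to be balanced along with consumption and utility.

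\begin{proposition}\label{pr:round}
Let Assumption \ref{as:memory} hold. Give each nonconvex prosumer a lottery with expected consumption $\bar h_i(t)$ and expected utility $\bar f_i(t)$. Then these prosumers have schedules $\bU_i\in\mathbb U_i$ such that, for all $t$,
\begin{align*}
\gn{(h_{i,t}(\bU_i)-\bar h_i(t))_i}&\le9C_1b\,\Psi(\nu),\\
\Big|\sum_i\big(f_{i,t}(\bU_i)-\bar f_i(t)\big)\Big|&\le9C_1F\,\Psi(\nu).
\end{align*}
\end{proposition}

\begin{proof}
Assume $\nu\ge1$ and put $K=C_1\Psi(\nu)$. Approximate the probabilities by multiples of $2^{-r_0}$. For large $r_0$, this changes the consumption vector by at most $bK$ in $\gn\cdot$, and the total utility by at most $FK$, at every step. Each lottery is now uniform on a list of $2^{r_0}$ schedules. We regard these as constant plans, for which $\mu=0$.

For $r=r_0,\dots,1$, halve all lists as follows. Pair the $2^r$ plans of each prosumer $i$. Treat each pair $(Z,Z')$ as an item $j$ at node $i$, with
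\begin{align*}
w^1_j(t)&=\big(h_{i,t}(Z(t))-h_{i,t}(Z'(t))\big)/b,\\
w^2_j(t)&=\big(f_{i,t}(Z(t))-f_{i,t}(Z'(t))\big)/F,\\
w^3_j(t)&=\mu_Z(t)-\mu_{Z'}(t).
\end{align*}
Apply Proposition \ref{pr:signs} with $y=0$. Its bound is
\[
K_r=C_1\Psi(2^{r-1}\nu)\le(3/2)^{r-1}K.
\]
Replace the pair by the plan $Z''$ that equals $Z(t)$ when $\chi_j(t)=1$ and $Z'(t)$ when $\chi_j(t)=-1$.

The list average of prosumer $i$'s consumption changes by $2^{-r}b\sum_j\chi_j(t)w^1_j(t)$, where the sum is over its pairs. So the vector of these averages changes by at most $2^{-r}bK_r$ in $\gn\cdot$. In the same way, the sum of the average utilities changes by at most $2^{-r}FK_r$.

Next, $\mu_{Z''}(t)$ is at most $\mu_{\chi_j}(t)$ plus the value $\mu(t)$ of the plan selected at time $t$. To see this, let $s\le t$ be a time at which $Z''$ changes. Either $\chi_j$ changes at some time in $[s,t]$, in which case $\mu_{\chi_j}(t)\ge\omega(t-s)$, or the selected plan itself changes at $s$. Using the bound for $w^3$, the sum over prosumers of the list averages of $\mu(t)$ therefore grows by at most $2^{-r}K_r+2^{1-r}K_r$.

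We have $\sum_{r\ge1}2^{-r}K_r\le2K$. At the end, each prosumer has a single plan $Z_i$, the halving errors total at most $2bK$ and $2FK$, and $\sum_i\mu_{Z_i}(t)\le6K$. Assumption \ref{as:memory} turns these plans into schedules, with further errors at most $6bK$ and $6FK$. Adding the three errors completes the proof.
\end{proof}

\subsection{Sharpness of the Bound}\label{sec:sharp}
For the lower bound we need load profiles that cannot be balanced with few switches. Let $q\ge2$ be a power of two, and put
\[
c_k=\tfrac2q\min\{k,q-k\},\qquad\langle w,x\rangle_c=\sum_{k=1}^qc_kw_kx_k.
\]
Here $0\le c_k\le1$ and $\sum_kc_k=q/2$, so $\sum_kc_k^2\ge q/4$.

\begin{proposition}\label{pr:hard}
Let $M=256q$ and $\gamma=2^{-18}$. There are $w(0),\dots,w(M-1)\in\{-1,1\}^q$ such that
\[
\sum_{t=0}^{M-1}|\langle w(t),x(t)\rangle_c|\ge M\sqrt q/16
\]
for every sequence $x(0),\dots,x(M-1)\in\{-1,1\}^q$ with at most $\gamma q$ sign changes, counted over all coordinates.
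\end{proposition}

\begin{proof}
Choose all signs $w_k(t)$ independently and uniformly. We use McDiarmid's inequality \cite{mcdiarmid}: if a function of $J$ independent signs changes by at most $2$ when one sign is flipped, then each one-sided deviation of size $z$ from its mean has probability at most $\exp(-z^2/(2J))$.

Fix $x\in\{-1,1\}^q$ and put $X=\langle w(t),x\rangle_c$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, H\"older's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}\ge\sqrt q/4$. Hence, except with probability $2^qe^{-M/128}<1/2$,
\begin{equation}\label{eq:static}
\sum_t|\langle w(t),x\rangle_c|\ge M\sqrt q/8\quad\text{for all }x\in\{-1,1\}^q.
\end{equation}

For $1\le a\le\log_2M$, divide the times into $2^a$ equal intervals. A \emph{pattern of level $a$} assigns a vector $y_B\in\{-1,0,1\}^q$ to each interval $B$, with at most $\gamma q$ nonzero entries in total. The number of patterns is at most
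\[
\sum_{k\le q}\binom{2^aq}k2^k\le(2e\,2^a)^q\le e^{3aq}.
\]
For a fixed pattern, let $Y=\sum_B\sum_{t\in B}|\langle w(t),y_B\rangle_c|$. By the Cauchy--Schwarz inequality, $\mathbb EY\le\eta_a:=M\sqrt{\gamma q}\,2^{-a/2}$. Moreover, $Y$ depends on at most $M2^{-a}\gamma q$ signs. So $Y>(1+a)\eta_a$ has probability at most $e^{-a^2M/2}$. The sum of these probabilities over all patterns and levels is below $1/2$. We may therefore fix $w$ so that \eqref{eq:static} holds and $Y\le(1+a)\eta_a$ for every pattern of every level.

Let $x(t)$ have at most $\gamma q$ sign changes. Let $t_a$ be the first time in the level-$a$ interval containing $t$, with $t_0=0$. Then
\[
x(t)=x(0)+\sum_{a\ge1}\big(x(t_a)-x(t_{a-1})\big).
\]
The vectors $(x(t_a)-x(t_{a-1}))/2$ form a pattern of level $a$, because the ranges $(t_{a-1},t_a]$ belonging to different intervals are disjoint. Since $\sum_{a\ge1}(1+a)2^{-a/2}<11$, the sum in the statement is at least $M\sqrt q/8-22M\sqrt{\gamma q}\ge M\sqrt q/16$.
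\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_\ast>0$ with the following property. Let $\nu\ge3$, $\tau\ge1$ and $T\ge512$ be integers, let $\rho\ge1$, and suppose that $\tau\le\Psi(\nu)\le\sqrt T$. Then there is a microgrid such that:
\begin{itemize}
\item[(i)] it has at most $\nu$ nonconvex prosumers, two convex prosumers, branching ratio at most $\rho$, and the same voltage limits at all nodes;
\item[(ii)] Assumptions \ref{as:slater} and \ref{as:memory} hold with memory $\tau$, $b=2$, $F=5$ and $\pi=50$;
\item[(iii)] every $\epsilon$-competitive equilibrium has $\epsilon\ge c_\ast T\,\Psi(\nu)$.
\end{itemize}
For $\rho=1$, the network is an unbranched feeder.
\end{theorem}

\begin{proof}
Write $\Psi=\Psi(\nu)$ and choose the positive integers
\[
\ell=\lfloor\min\{\rho,\Psi/\tau\}\rfloor,\quad g=\lfloor\Psi/(\tau\ell)\rfloor,\quad m=\ell g.
\]
Then $\Psi/2\le\tau m\le\Psi$. Let $q$ be the largest power of two not exceeding $\min\{\tau\nu/\Psi,T/256\}$. We have $q\ge2$, since $\tau\nu/\Psi\ge\nu^{2/3}>2$. Put $H=gq$ and $\nu_0=mq\le\nu$. These choices give
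\begin{equation}\label{eq:param}
\frac{\sqrt q}g\ge\frac1{46}\min\Big\{\sqrt{\frac{\tau\nu}\Psi},\sqrt T\Big\}\min\Big\{1,\frac{\rho\tau}\Psi\Big\}\ge\frac\Psi{46}.
\end{equation}
The last step uses $\Psi^3\le\tau\nu$, $\Psi^5\le\tau^3\rho^2\nu$, $\Psi^2\le T$ and $\Psi^4\le\tau^2\rho^2T$.

\emph{Network.} Join node $0$ to node $1$ by a line with $2r_e=1$, and node $1$ to node $2$ by a line with $2r_e=H$. Attach $\ell$ paths to node $2$, each with $H$ further nodes and with $2r_e=1$ on every line. Then $\bar R=1+2H$, and the branching ratio is at most $\ell\le\rho$. All voltage limits are $\pm H\nu_0$. Nodes $1$ and $2$ have no controllable load and zero utility, with $a_1=\nu_0$ and $a_2=-\nu_0$. Each of the $\nu_0$ path nodes has $a_i=1$.

Split each path into $g$ \emph{segments} of $q$ consecutive nodes, giving $m$ segments in all. Within a segment, label the nodes $[1],\dots,[q]$ away from the root, and let $[0]$ be the parent of $[1]$. The difference $\tilde v_{[k]}-\tilde v_{[k-1]}$ is the total injection at and beyond $[k]$. Summing these differences over the two halves of the segment gives
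\begin{equation}\label{eq:second}
2\tilde v_{[q/2]}-\tilde v_{[0]}-\tilde v_{[q]}=\frac q2\sum_{k=1}^qc_kp_{[k]}.
\end{equation}

\emph{Prices.} Define a time-invariant price system $\zeta^\circ$ as follows. With $\beta=1/(4mH)$, each segment adds $\beta$, $2\beta$ and $\beta$ to $\underline\xi$ at its nodes $[0]$, $[q/2]$ and $[q]$. Set $\overline\xi=0$ and $\alpha=-1/H$. Then $\sum_k\underline\xi_k=1/H$. For $k,i\ge2$ we have $R_{k1}=1$ and $1+H\le R_{ki}\le1+2H$. Hence $\lambda_1=0$ and $\lambda_i\in[1,2]$ for $i\ge2$.

\emph{Loads.} Each path node has an input $u(t)\in\{-1,0,1\}$. At least $\tau$ idle steps, with $u=0$, must separate inputs of opposite signs. This is a dynamic load whose state stores its last $\tau$ inputs, initially zero. Extend $w$ from Proposition \ref{pr:hard} periodically. For the node $i$ with label $[k]$, $1\le k\le q$, put
\[
h_{i,t}=|u(t)|+w_k(t)u(t),\qquad f_{i,t}=\lambda_ih_{i,t}+|u(t)|.
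\]
Then $h_{i,t}\in[0,2]$ and $f_{i,t}\in[0,5]$.

Let $\omega$ be the indicator of $\{0,\dots,\tau-1\}$. Given a plan $Z$, stay idle when $\mu_Z(t)=1$, and otherwise apply the input that $Z(t)$ prescribes for step $t$. Two nonzero inputs at most $\tau$ steps apart then come from the same schedule. The result is thus a schedule, and Assumption \ref{as:memory} holds.

For Assumption \ref{as:slater}, let all loads stay idle and inject $1$, with $p_2=-\nu_0$ and $p_1=0$. The unused energy is $\nu_0$. All voltages lie in $[0,H(H+1)/2]\subseteq[0,3H\nu_0/4]$. Since $\bar R\le5H/2$ and $W^\circ\le5\nu_0T$, we may take $\sigma=\nu_0/10$ and $\pi=50$.

\emph{Optimality of $\zeta^\circ$.} In the relaxed problem, let each load choose $u\equiv1$ or $u\equiv-1$ with equal probabilities and inject zero. Let $p_1=-p_2=\nu_0$. This solution is feasible, every priced voltage limit binds, and every prosumer receives its maximal payoff at $\zeta^\circ$. By \eqref{eq:identity}, which also holds for lotteries, its welfare equals $D(\zeta^\circ)$ and is at most $D(\zeta)$ for every $\zeta$. Thus $\zeta^\circ$ minimizes the total regret of every feasible pair, and it suffices to bound the regret at $\zeta^\circ$.

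\emph{Regret.} Fix a feasible pair, a segment, and a full period of $w$, of length $M=256q$. Within that period, let $x_k(t)$ be the latest nonzero input of load $[k]$ up to time $t$. Before its first nonzero input use that first value, and use $1$ if there is none.

Let $I(t)$ be the number of idle loads in the segment, and let $d_i(t)=1-h_{i,t}-p_i(t)\ge0$. The regret of load $i$ is $\sum_t(1-|u_i(t)|+\lambda_id_i(t))$. The voltage slacks are nonnegative and all lower limits are equal. By \eqref{eq:second}, the segment's share of $\epsilon_0$ at step $t$ is therefore at least $(\beta q/2)|\sum_kc_kp_{[k]}(t)|$. Altogether, the segment contributes at least
\begin{equation}\label{eq:stage}
I(t)+\sum_kd_{[k]}(t)+\frac1{8mg}\Big|\sum_kc_kp_{[k]}(t)\Big|
\end{equation}
to the total regret at step $t$. An active load has $p_{[k]}=-w_kx_k-d_{[k]}$, and an idle one has $p_{[k]}=1-d_{[k]}$. Hence
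\[
|\langle w(t),x(t)\rangle_c|\le\Big|\sum_kc_kp_{[k]}(t)\Big|+\sum_kd_{[k]}(t)+2I(t).
\]
So \eqref{eq:stage} is at least $\max\{I(t),|\langle w(t),x(t)\rangle_c|/(8mg)\}$.

Each sign change of $x_k$ is preceded by its own $\tau$ idle steps within the period. If there are more than $\gamma q$ changes, the regret over the period is thus at least $\tau\gamma q$. Otherwise, it is at least $M\sqrt q/(128mg)$ by Proposition \ref{pr:hard}. There are $m$ segments and at least $T/(2M)$ full periods. Consequently,
\[
\epsilon\ge\frac T2\min\Big\{\frac{\gamma\tau m}{256},\frac{\sqrt q}{128g}\Big\}.
\]
Together with $\tau m\ge\Psi/2$ and \eqref{eq:param}, this proves (iii).
\end{proof}

\begin{remark}
Fix $\tau$, let $\nu\ge\max\{3,\tau^2\}$, and take $T$ large. Theorem \ref{th:lower} gives order $\nu^{1/3}$ for $\rho\ge\nu^{1/3}$, and order $\nu^{1/5}$ for $\rho=1$. Both match Theorem \ref{th:main}. In particular, with voltage limits at every node, no bound on the regret per step can be independent of both the size of the microgrid and the horizon, even for $\tau=1$.
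\end{remark}

\section{Examples}\label{sec:examples}
We verify the memory condition for two common kinds of load.

\subsection{EV Charging With Discrete Rates}
\begin{example}
Suppose that, at any time $s$ with $s+\tau<T$, a load can be steered admissibly from the state of any schedule to the state that any other schedule has at time $s+\tau$. Suppose also that utility and consumption depend only on the current time, state and input. Then Assumption \ref{as:memory} holds with $\omega$ the indicator of $\{0,\dots,\tau-1\}$.

Indeed, follow $Z(t)$ whenever $\mu_Z(t)=0$. A maximal interval $[s,s')$ on which $\mu_Z=1$ has length at least $\tau$ if $s'<T$. Continue the previous schedule on it, and use its last $\tau$ steps to join $Z(s')$. If $s'=T$, continue the previous schedule to the end.

The EV of Section \ref{sec:ev} moves on a lattice of spacing $0.81$ kWh within a range of $19.5$ kWh, and it can wait. It therefore has memory $25$, with $b=1.8$ kWh for half-hour steps. Consider $n$ such vehicles whose stage utilities vary by at most $F$. Suppose that $a_i(t)\ge a_0>0$ and that each voltage band contains $[-a_0n\bar R,a_0n\bar R]$. Idle vehicles and zero injections then give $\sigma=a_0n$ and $\pi=F/a_0$.

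For fixed $F$ and $a_0$, Theorem \ref{th:main} bounds the average regret per vehicle and per step by $O(n^{-2/3})$ on any such radial network, and by $O(n^{-4/5})$ if the number of feeder ends is bounded. Both bounds are uniform in $T$.
\end{example}

\subsection{Nonlinear Thermostatic Loads}
\begin{example}
Let the input range over a finite set, with no other constraint. Suppose that each map $\mathbf g_i(t,\cdot,\mathbf u)$ sends a compact set $X$, containing the initial state, into itself and is a contraction with factor $\kappa<1$. Let utility and consumption be uniformly bounded and uniformly Lipschitz in the state.

Given a plan $Z$, apply at step $t$ the input prescribed by $Z(t)$. If the last change occurred at time $s$, the actual state is within $\kappa^{t-s}\operatorname{diam}X$ of the state of $Z(t)$. So Assumption \ref{as:memory} holds with $\omega(r)=\kappa^r$, $\tau=\lceil1/(1-\kappa)\rceil$, and $b,F$ independent of $T$. This covers on/off TCLs whose comfort requirements are expressed through their utilities.
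\end{example}

\section{Conclusions}\label{sec:conclusions}
We extended the equivalence between competitive equilibrium and social welfare maximization to radial microgrids with nonconvex dynamic loads. Under linearized power flow, strict feasibility and memory $\tau$, it holds up to a total regret of order $(F+\pi b)\Psi(\nu)$ per step, with all physical constraints met exactly. For $\tau\le\Psi(\nu)\le\sqrt T$, $\nu\ge3$ and $T\ge512$, the factor $\Psi(\nu)$ is optimal up to a constant. We do not claim sharpness outside this range. The absolute constants are large, so the results describe scaling and are not numerical guarantees for small microgrids. Smaller constants and the nonlinear power flow equations are left for future work.

\end{document}
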